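# A Short Analysis of the Adaptive Self-Regular Predictor-Corrector IPMs for LO

Claude

*Autonomous unpublished manuscript*

## Abstract

Salahi and Terlaky introduced a family of large neighborhood predictor-corrector methods for linear optimization (LO), indexed by a barrier degree $1\le q\le 1+\log n$. Their main result is an $O\big(\sqrt n\,\exp(\frac{1-q+\log n}{2})\log n\,\log\frac n\epsilon\big)$ iteration bound together with quadratic convergence. We give a short proof for the unchanged algorithm, over its whole parameter range and from any strictly feasible starting point in its neighborhood. A midpoint inequality for the exact line search shows that the corrector always leaves room for a sufficiently long affine scaling step. Hence the self-regular predictor, on which the original complexity proof is built, is never executed and needs no analysis. The argument also replaces the factor $\log n$ by $\sqrt{\log n}$. Here the neighborhood parameter $\tau\ge2$ is fixed and the initial duality gap is normalized to $n$.

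**Keywords:** Linear Optimization, Predictor-Corrector Method, Self-Regular Proximity Function, Large Neighborhood, Polynomial Complexity, Quadratic Convergence.

## 1 Introduction

The theory of interior-point methods (IPMs) that grew out of Karmarkar's work [3] is presented in the books [8, 10]. We consider the LO problem

$$(P)\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$ and $n\ge2$, together with its dual

$$(D)\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$

A feasible triple $(x,y,s)$ is *strictly feasible* if $x,s>0$. We assume that one exists.

A predictor-corrector method alternates between lowering the duality gap and restoring centrality. The prototype, due to Mizuno, Todd and Ye [4], uses a small neighborhood of the central path. In a large neighborhood, Potra [7] obtained an $O(n\log\frac n\epsilon)$ bound with first order directions. Using the self-regular (SR) functions of Peng, Roos and Terlaky [5], Peng, Terlaky and Zhao [6] reached $O(\sqrt n\log n\log\frac n\epsilon)$. Salahi and Terlaky [9] extended this approach to a family of search directions, and added an SR predictor as a safeguard against short affine scaling steps. Ai and Zhang [1] attain $O(\sqrt n\log\frac n\epsilon)$ in a large neighborhood with a different algorithm.

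Our subject is the main result of [9], namely Theorem 4.7 with its corollaries and Theorem 5.2. All references to [9] are to the report version. The complexity proof there bounds the SR predictor step, shows that it preserves the neighborhood, tracks an implicitly defined target value, and converts the decrease of that target into a decrease of the gap. It also imports several technical lemmas on SR functions.

We need none of these steps or imported lemmas. Our proof compares three quantities.

1. The room left in the neighborhood after the corrector bounds the largest barrier term *before* the corrector (Lemma 4.1).
2. By a midpoint inequality, it also bounds the largest barrier term *after* the corrector (Lemma 4.2).
3. The latter term bounds the room used by an affine scaling step (Lemma 4.3).

The resulting step size estimate gives both the iteration bound and quadratic convergence.

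Several ingredients are borrowed, although we prove them here. Lemma 4.1 is a streamlined form of the corrector estimate in [9, Lemma 3.12 and Theorem 4.1], whose technique comes from [5]. Paying for an affine scaling step with the decrease of an SR proximity is the scheme of [6], and it appears in the local analysis of [9, Lemma 5.1]. The bound on the negative part of $\Delta x\Delta s$ is the standard one used in [4, 1]. What we add is the midpoint inequality, a log-convexity argument that shortens the corrector estimate (Lemma 3.2), and the conclusion that the safeguard is never triggered.

Section 2 defines the directions and Section 3 describes the neighborhood. Section 4 states the algorithm and proves the iteration bound. Section 5 treats quadratic convergence, and Section 6 concludes.

**Notation.** Products, quotients and powers of vectors are componentwise, $\mathbf 1$ is the all-one vector, $\|\cdot\|$ is the 2-norm, and $v_{\min}=\min_iv_i$. Logarithms are natural and $e$ is their base. We usually omit $y$, and write $x(\alpha)=x+\alpha\Delta x$ and $s(\alpha)=s+\alpha\Delta s$. We fix $\tau\ge2$ and $1\le q\le1+\log n$, and put

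$$\ell=\log n,\qquad k=\ell+2,\qquad T=e^{2(\tau-1)}\ge e^2,\qquad K=e^{(1-q+\ell)/2}\ge1 .$$

The constant $T$ is called $\tau_1$ in [9].

## 2 IPMs and Self-Regular Directions

For a strictly feasible $(x,s)$ and $\mu>0$, let $v=\sqrt{xs/\mu}$. The central path consists of the points with $v=\mathbf 1$ for some $\mu$. The proximity function of [9] is

$$\Phi(x,s,\mu)=\frac12\sum_i(v_i^2-1)+\frac1\ell\sum_i(v_i^{-\ell}-1).\tag{1}$$

All search directions solve

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu^{\frac{q+1}2}(xs)^{\frac{1-q}2}-xs.\tag{2}$$

The choice $\mu=0$ gives the *affine scaling direction*, and $\mu>0$ gives an *SR direction*. In both cases $\Delta x^T\Delta s=0$, so the gap $x(\alpha)^Ts(\alpha)$ is an affine function of $\alpha$. For $\mu>0$ the last equation in (2) reads

$$\frac{\Delta x}x+\frac{\Delta s}s=v^{-1-q}-\mathbf 1 .\tag{3}$$

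Define $\sigma\ge0$ by

$$\sigma^2=\sum_i(v_i-v_i^{-1-\ell})(v_i-v_i^{-q}).$$

For $t\ge1$, the number $v_i-v_i^{-t}$ has the sign of $v_i-1$, and its absolute value is nondecreasing in $t$. Together with (3) and orthogonality, this gives

$$\sigma^2\ \ge\ \|v-v^{-q}\|^2=\Big\|\frac{v\Delta x}x\Big\|^2+\Big\|\frac{v\Delta s}s\Big\|^2,\qquad \sigma^2\ \ge\ \|v-v^{-1}\|^2\ \ge\ \|v\|^2-2n.\tag{4}$$

One scalar inequality serves both steps of the algorithm. For $\xi,\zeta\ge-\frac1{2k}$,

$$\big[(1+\xi)(1+\zeta)\big]^{-\ell/2}\ \le\ 1-\frac\ell2(\xi+\zeta)+\frac{\ell k}2(\xi^2+\zeta^2).\tag{5}$$

Indeed, for $t\ge-\frac1{2k}$ Bernoulli's inequality gives $(1+t)^k\ge\frac12$. So $h(t)=(1+t)^{-\ell}$ satisfies $h''(t)\le2\ell k$ there, and hence $h(t)\le1-\ell t+\ell kt^2$. Now use $\sqrt{h(\xi)h(\zeta)}\le\frac12(h(\xi)+h(\zeta))$.

## 3 Properties of the Proximity and the Neighborhood

Let

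$$\mu_g=\frac{x^Ts}n,\qquad \mu_h=\Big(\frac1n\sum_i(x_is_i)^{-\ell/2}\Big)^{-2/\ell},\qquad \kappa=\frac{\mu_g}{\mu_h}.$$

By the power mean inequality, $\kappa\ge1$. For every $\mu>0$,

$$\sum_iv_i^2=n\,\frac{\mu_g}\mu,\qquad \sum_iv_i^{-\ell}=n\Big(\frac\mu{\mu_h}\Big)^{\ell/2}.\tag{6}$$

The neighborhood of [9] is

$$\mathcal N=\Big\{(x,s)\text{ strictly feasible}:\ \Phi(x,s,\mu_g)\le\frac{n^\tau-n}\ell\Big\}.$$

The first lemma lets us certify membership in $\mathcal N$ with any convenient $\mu$. Put $\Phi_T=\frac{nk}{2\ell}(T^{\ell/k}-1)$.

**Lemma 3.1** *Let $(x,s)$ be strictly feasible.*

*(i) The function $\Phi(x,s,\cdot)$ has a unique minimizer $\mu^*$. At $\mu=\mu^*$,*

$$\sum_iv_i^2=\sum_iv_i^{-\ell}=n\kappa^{\ell/k},\qquad \Phi(x,s,\mu^*)=\frac{nk}{2\ell}(\kappa^{\ell/k}-1).$$

*(ii) $(x,s)\in\mathcal N\iff\kappa\le T\iff\Phi(x,s,\mu)\le\Phi_T$ for some $\mu>0$.*

*(iii) If $(x,s)\in\mathcal N$, then $x_is_i\ge\mu_g/(8T)$ for all $i$.*

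**Proof:** By (6), $2\mu\,\partial\Phi/\partial\mu=\sum v_i^{-\ell}-\sum v_i^2$ increases strictly from $-\infty$ to $\infty$. Equating the two sums in (6) gives (i).

Since $\Phi(x,s,\mu_g)=n(\kappa^{\ell/2}-1)/\ell$ and $n^\tau=nT^{\ell/2}$, the first equivalence in (ii) holds. The second follows from (i).

Finally, $(x_is_i)^{-\ell/2}\le n\mu_h^{-\ell/2}$ gives $x_is_i\ge e^{-2}\mu_h\ge\mu_g/(8T)$. □

**Lemma 3.2** *At $\mu=\mu^*$ we have*

$$\sum_iv_i^{1-q}\le\sum_iv_i^2\qquad\text{and}\qquad\sigma^2\ge\Big(1-\frac1\kappa\Big)v_{\min}^{-1-q-\ell}.$$

**Proof:** The function $S(t)=\sum_iv_i^{-t}$ is log-convex, with $S(0)=n$ and $S(-2)=S(\ell)=n\kappa^{\ell/k}$. The first claim follows because $q-1\in[-2,\ell]$.

The secant slope of $\log S$ on $[q-1,q-1+k]$ is at least its secant slope on $[0,\ell]$, which is $(\log\kappa)/k$. Thus $S(q+1+\ell)\ge\kappa S(q-1)$. Expanding the definition of $\sigma^2$ gives

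$$\sigma^2=S(-2)-S(\ell)-S(q-1)+S(q+1+\ell)\ \ge\ \Big(1-\frac1\kappa\Big)S(q+1+\ell).\qquad\square$$

## 4 The Adaptive Large Neighborhood SR-PC-IPM

We restate the algorithm of [9]. Its acceptance test uses the constants

$$\theta_2=\min\big\{(e^{\tau-1}-2)^{1/2},\ e^{1-\tau}(1-e^{-1/2})\big\},\qquad \alpha_4^*=\frac{\theta_2e^{-\tau}}{4\ell K}.$$

> **Algorithm SR-PC**
>
> **Input:** $\tau\ge2$, $\ 1\le q\le1+\log n$, $\ \epsilon>0$, and $(x,s)=(x^0,s^0)\in\mathcal N$.
>
> **While** $x^Ts\ge\epsilon$, perform the following two steps.
>
> **Corrector step.** Solve (2) with $\mu=\mu^*$. Let $\alpha_1$ minimize $\Phi(x(\alpha),s(\alpha),\mu^*)$ over the strictly feasible steps $\alpha\ge0$. Move to $(\hat x,\hat s)=(x(\alpha_1),s(\alpha_1))$.
>
> **Predictor step** (all quantities are evaluated at $(\hat x,\hat s)$).
>
> - Solve (2) with $\mu=0$, and let $\alpha_3$ be the maximal step that stays in $\mathcal N$.
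> - Let $\mu^t$ be the smaller root of $\Phi(\hat x,\hat s,\mu)=(T-1)n/2$. With $v$ and $\sigma$ taken at $\mu^t$, put $\alpha_3^*=\alpha_4^*/\sigma$.
> - If $\alpha_3\ge\alpha_3^*\big(1-\sum v_i^{1-q}/\sum v_i^2\big)$, take the affine scaling step of size $\alpha_3$.
> - Otherwise, solve (2) with $\mu=\mu^t$ and take the maximal step that stays in $\mathcal N$.

The minimizer $\alpha_1$ exists: along a nonzero direction, some $v_i$ tends to $0$ or $\infty$ at the end of the feasible interval. The maximal step $\alpha_3\le1$ is understood as a supremum. If $\alpha_3<1$, it is attained, by Lemma 3.1(iii) and continuity. If $\alpha_3=1$, the step reaches an optimal solution.

### 4.1 The Corrector Step

Fix an iteration that starts at $(x,s)\in\mathcal N$. In this subsection $\kappa$ and $\mu^*$ belong to $(x,s)$, and $v$ and $\sigma$ are taken at $(x,s,\mu^*)$. Put

$$\phi(\alpha)=\Phi(x(\alpha),s(\alpha),\mu^*),\qquad \hat v=\sqrt{\hat x\hat s/\mu^*}.$$

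The room left for the predictor is

$$G=\Phi_T-\phi(\alpha_1)=\big[\Phi_T-\phi(0)\big]+\big[\phi(0)-\phi(\alpha_1)\big].\tag{7}$$

Both brackets are nonnegative, so $(\hat x,\hat s)\in\mathcal N$ by Lemma 3.1(ii). By (3) and Lemma 3.2, the gap does not increase:

$$\hat x^T\hat s=x^Ts+\alpha_1\mu^*\sum_i(v_i^{1-q}-v_i^2)\le x^Ts.\tag{8}$$

**Lemma 4.1** *We have $v_{\min}^{-\ell}\le16kTK^2G$.*

**Proof:** Write $u=v_{\min}$. Lemma 3.1 gives $u^{-\ell}\le n\kappa^{\ell/k}\le nT$.

If $\kappa\le2$, then $T/\kappa\ge e$, and the first bracket in (7) suffices:

$$G\ge\frac{nk}{2\ell}\,\kappa^{\ell/k}\Big(\big(T/\kappa\big)^{\ell/k}-1\Big)\ge\frac{n\kappa^{\ell/k}}2\log\frac T\kappa\ge\frac{u^{-\ell}}2 .$$

Now let $\kappa>2$. Raising $u^{-\ell}\le nT$ to the power $(\ell+1-q)/\ell\in[0,1]$ gives $u^{\ell+1-q}\ge1/(TK^2)$. So Lemma 3.2 yields

$$\sigma\ge\delta u^{-\ell-1},\qquad\text{where }\ \delta=(2TK^2)^{-1/2}\le1.\tag{9}$$

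Take the trial step $\alpha=\delta u/(2k\sigma)$, and put $\xi=\alpha\Delta x/x$ and $\zeta=\alpha\Delta s/s$. By (4),

$$\|\xi\|^2+\|\zeta\|^2\le\frac{\alpha^2\sigma^2}{u^2}\le\frac1{4k^2}.$$

Hence the step is strictly feasible and (5) applies to each coordinate. The step multiplies $v_i^2$ by $(1+\xi_i)(1+\zeta_i)$, and $\sum v_i^2\xi_i\zeta_i=0$. Using (5) and then (3), we get

$$\phi(\alpha)-\phi(0)\le\frac12\sum_i(v_i^2-v_i^{-\ell})(\xi_i+\zeta_i)+\frac k2\sum_iv_i^{-\ell}(\xi_i^2+\zeta_i^2)\le-\frac{\alpha\sigma^2}2\big(1-k\alpha u^{-\ell-2}\big).$$

By (9), $k\alpha u^{-\ell-2}\le\frac12$. Since $\phi(\alpha_1)\le\phi(\alpha)$, a second use of (9) gives

$$G\ge\frac{\alpha\sigma^2}4=\frac{\delta u\sigma}{8k}\ge\frac{\delta^2u^{-\ell}}{8k}=\frac{u^{-\ell}}{16kTK^2}.\qquad\square$$

The line search may go far beyond the trial step, so $\hat v_{\min}^{-\ell}$ could be much larger than $v_{\min}^{-\ell}$. The next lemma shows that $G$ is then large as well. Put

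$$\Lambda=25kTK^2 .$$

**Lemma 4.2** *We have*

$$\big\|\hat v^{-\ell/2}-v^{-\ell/2}\big\|^2\le\ell\,\big(\phi(0)-\phi(\alpha_1)\big),\tag{10}$$

*and consequently $\hat v_{\min}^{-\ell}\le\Lambda G$.*

**Proof:** Let $\tilde v$ be the scaled vector at the midpoint $\alpha_1/2$. By the arithmetic-geometric mean inequality,

$$\tilde v^2=\frac1{\mu^*}\cdot\frac{x+\hat x}2\cdot\frac{s+\hat s}2\ \ge\ v\hat v .$$

We have $\phi(\alpha_1)\le\phi(\alpha_1/2)$, and the first sum in (1) is affine in $\alpha$. Therefore

$$\begin{aligned}\phi(0)-\phi(\alpha_1)&\ge\phi(0)+\phi(\alpha_1)-2\phi(\alpha_1/2)\\&=\frac1\ell\sum_i\big(v_i^{-\ell}+\hat v_i^{-\ell}-2\tilde v_i^{-\ell}\big)\ \ge\ \frac1\ell\sum_i\big(\hat v_i^{-\ell/2}-v_i^{-\ell/2}\big)^2 .\end{aligned}$$

This is (10). With (7) and Lemma 4.1, it gives

$$\hat v_{\min}^{-\ell/2}\le v_{\min}^{-\ell/2}+\sqrt{\ell G}\le5K\sqrt{kTG}.\qquad\square$$

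### 4.2 The Predictor Step

Now let $(\Delta x,\Delta s)$ be the affine scaling direction at $(\hat x,\hat s)$, and let $(x(\alpha),s(\alpha))$ start from that point. We keep $\mu^*$, $\hat v$ and $G$ from Section 4.1, and write $\hat\mu_g=\hat x^T\hat s/n$. By (2),

$$x(\alpha)s(\alpha)=(1-\alpha)\hat x\hat s+\alpha^2\Delta x\Delta s,\qquad x(\alpha)^Ts(\alpha)=(1-\alpha)\hat x^T\hat s.\tag{11}$$

Define

$$\omega_i=\frac{\max\{-\Delta x_i\Delta s_i,\,0\}}{\hat x_i\hat s_i},\qquad\omega=\sum_i\omega_i .$$

**Lemma 4.3** *If $0\le\alpha<1$ and $\Lambda\omega\alpha^2\le1-\alpha$, then $(x(\alpha),s(\alpha))\in\mathcal N$.*

**Proof:** Put $r_i=\alpha^2\omega_i/(1-\alpha)$, so that $\sum r_i\le1/\Lambda\le\frac1{2k}$. By (11),

$$x_i(\alpha)s_i(\alpha)\ge(1-\alpha)(1-r_i)\,\hat x_i\hat s_i>0 .$$

Every smaller step also satisfies the hypothesis, so continuity gives $x(\alpha),s(\alpha)>0$.

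Measure the new point with the parameter $(1-\alpha)\mu^*$. By (11), the first sum in (1) is the same as at $(\hat x,\hat s,\mu^*)$. For the second sum, (5) with $(\xi,\zeta)=(-r_i,0)$ gives $(1-r_i)^{-\ell/2}\le1+\ell r_i$. Hence, by Lemma 4.2,

$$\Phi\big(x(\alpha),s(\alpha),(1-\alpha)\mu^*\big)\le\phi(\alpha_1)+\sum_i\hat v_i^{-\ell}r_i\le\phi(\alpha_1)+G=\Phi_T .$$

Lemma 3.1(ii) finishes the proof. □

**Theorem 4.4** *Let $n\ge2$, $\tau\ge2$, $1\le q\le1+\log n$, $(x^0,s^0)\in\mathcal N$ and $0<\epsilon<(x^0)^Ts^0$. In every iteration Algorithm SR-PC accepts the affine scaling step, and*

$$\alpha_3\ \ge\ \bar\alpha:=\frac1{8TK\sqrt{nk}} .$$

*The algorithm stops with $x^Ts<\epsilon$ after at most*

$$\Big\lceil\frac1{\bar\alpha}\log\frac{(x^0)^Ts^0}\epsilon\Big\rceil$$

*iterations.*

**Proof:** *Step size.* Since $\Delta x_i/\hat x_i+\Delta s_i/\hat s_i=-1$, we have $\Delta x_i\Delta s_i\le\hat x_i\hat s_i/4$. The products $\Delta x_i\Delta s_i$ sum to zero, so the negative ones have total absolute value at most $n\hat\mu_g/4$. Lemma 3.1(iii) now gives $\omega\le2Tn$. Thus

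$$\Lambda\omega\bar\alpha^2\le\frac{50}{64}<\frac78\le1-\bar\alpha,$$

and $\alpha_3\ge\bar\alpha$ by Lemma 4.3.

*Acceptance.* The second entry in the definition of $\theta_2$, together with $\sqrt k\le3\ell$ for $n\ge2$, gives

$$\frac{\alpha_4^*}{\sqrt n}\le\frac{1-e^{-1/2}}{4e\,TK\ell\sqrt n}\le\frac1{24\,TK\ell\sqrt n}\le\bar\alpha.\tag{12}$$

Since $(\hat x,\hat s)\in\mathcal N$, (6) and Lemma 3.1(ii) give $\Phi(\hat x,\hat s,\hat\mu_g/T)\le(T-1)n/2$. Also $\Phi(\hat x,\hat s,\mu)\to\infty$ as $\mu\to0$. So $\mu^t$ exists and $\mu^t\le\hat\mu_g/T$. At $\mu^t$, (4) and (6) then give $\sigma^2\ge(T-2)n\ge n$. Hence $\alpha_3^*\le\bar\alpha\le\alpha_3$, and the affine scaling step is accepted.

*Iteration count.* The new iterate is optimal or lies in $\mathcal N$, so the argument repeats. By (8) and (11), each iteration multiplies the gap by at most $1-\bar\alpha<e^{-\bar\alpha}$. □

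The bounds in [9] do not display the initial gap, so they presuppose a normalization of it. We use the usual one.

**Corollary 4.5** *If $\tau\ge2$ is fixed and $(x^0)^Ts^0=n$, then the number of iterations is*

$$O\Big(\sqrt{n\log n}\ \exp\Big(\frac{1-q+\log n}2\Big)\log\frac n\epsilon\Big).$$

*This is $O(\sqrt{n\log n}\,\log\frac n\epsilon)$ for $q=1+\log n$, and $O(n\sqrt{\log n}\,\log\frac n\epsilon)$ for $q=1$. It is $O(n\log\frac n\epsilon)$ for every admissible $q\ge1+\log\log n$.*

**Remark 4.6** The explicit form of [9, Theorem 4.7] follows too. That bound is $\lceil\bar\theta^{-1}\log((e^{\tau-1}+1)n/\epsilon)\rceil$, where the proof of [9, Theorem 4.6] takes

$$\bar\theta=\frac{\alpha_4^*}T\sqrt{\frac{\tau-1}n}.$$

The statement of that theorem has $2\alpha_3^*$ in place of $\alpha_4^*$, which is smaller because $\sigma^2\ge(T-2)n>4$. In either case $\bar\theta\le\bar\alpha$ by (12). So Theorem 4.4 implies that bound whenever $(x^0)^Ts^0\le(e^{\tau-1}+1)n$.

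## 5 Quadratic Convergence

It remains to combine Lemma 4.3 with the classical estimate of the affine scaling direction, which [9] quotes from Ye and Anstreicher [11]. For completeness we include a proof, along the lines of [12] and [10, Chapter 7].

By the Goldman-Tucker theorem [2], a feasible primal-dual LO pair has an optimal solution $(x^*,s^*)$ with $x^*+s^*>0$. Fix one, and let $B=\{i:x_i^*>0\}$ and $N=\{i:s_i^*>0\}$. In the next lemma, implied constants depend only on the problem data, on $(x^*,s^*)$ and on $\tau$.

**Lemma 5.1** *Every $(x,s)\in\mathcal N$ satisfies $(x,s)\ge(x^*,s^*)/(8Tn)$, and its affine scaling direction satisfies $\sum_i|\Delta x_i\Delta s_i|=O(\mu_g^2)$.*

**Proof:** From $(x-x^*)^T(s-s^*)=0$ we get $x^Ts^*+s^Tx^*=n\mu_g$. Thus $s_ix_i^*\le n\mu_g$ and $x_is_i^*\le n\mu_g$ for all $i$. With Lemma 3.1(iii) this proves the first claim. For $d=\sqrt{s/x}$ it follows that

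$$d_i^2=O(\mu_g)\quad(i\in B),\qquad d_i^{-2}=O(\mu_g)\quad(i\in N).$$

The vectors $d\Delta x$ and $d^{-1}\Delta s$ are orthogonal and sum to $-\sqrt{xs}$, so each has norm at most $\sqrt{n\mu_g}$. In particular, $\|\Delta x_N\|=O(\mu_g)$.

The linear map $z\mapsto z_N$ on $\ker A$ has a fixed linear right inverse on its image. So there is $z\in\ker A$ with $z_N=\Delta x_N$ and $\|z\|=O(\mu_g)$. The vector $\Delta x-z$ lies in $\ker A$ and is supported on $B$. It is therefore orthogonal both to $s+\Delta s-s^*\in\operatorname{range}A^T$ and to $s^*$, and hence to $s+\Delta s=-d^2\Delta x$. This means

$$\|(d\Delta x)_B\|^2=(d\Delta x)_B^T(dz)_B .$$

By the Cauchy-Schwarz inequality, $\|(d\Delta x)_B\|\le\|(dz)_B\|=O(\mu_g^{3/2})$, and

$$\sum_{i\in B}|\Delta x_i\Delta s_i|\le\|(d\Delta x)_B\|\,\|d^{-1}\Delta s\|=O(\mu_g^2).$$

Exchanging the roles of $(x,B,\ker A)$ and $(s,N,\operatorname{range}A^T)$ bounds the sum over $N$. □

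**Theorem 5.2** *Let $n,\tau,q$ and $(x^0,s^0)$ be as in Theorem 4.4, and run Algorithm SR-PC for as long as the gap is positive. There is a constant $C$, independent of $j$, such that the iterates $(x^j,s^j)$ satisfy*

$$\mu_g^{j+1}\le C(\mu_g^j)^2 .$$

*If the sequence is infinite, then $\mu_g^j\to0$ and every accumulation point is a strictly complementary optimal solution. If it is finite, its last point is such a solution.*

**Proof:** By Theorem 4.4, every predictor step is an affine scaling step. Each $\alpha\in[0,1)$ with $\alpha\le1-\Lambda\omega$ satisfies the hypothesis of Lemma 4.3, so $1-\alpha_3\le\Lambda\omega$. Lemmas 5.1 and 3.1(iii), applied at $(\hat x,\hat s)$, give $\omega=O(\hat\mu_g)$. By (11) and (8),

$$\mu_g^{j+1}=(1-\alpha_3)\hat\mu_g\le C\hat\mu_g^2\le C(\mu_g^j)^2 .$$

In an infinite sequence the gap tends to zero by Theorem 4.4. An accumulation point, or the last point of a finite sequence, is thus feasible, has zero gap, and is a limit of points of $\mathcal N$. By Lemma 5.1 it satisfies $x+s\ge(x^*+s^*)/(8Tn)>0$. □

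## 6 Conclusion

The iteration bound and the quadratic convergence of Algorithm SR-PC both follow from one step size condition, $\Lambda\omega\alpha^2\le1-\alpha$. The estimate $\omega\le2Tn$ gives the first, and $\omega=O(\hat\mu_g)$ gives the second. The midpoint inequality (10) makes this condition available after an exact line search. With the acceptance threshold of [9], the SR predictor can be deleted without changing any iterate, and the iteration bound improves by a factor $\sqrt{\log n}$ for every $1\le q\le1+\log n$.
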